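# A SHORT PROOF OF THE GAUSSIAN COVERAGE LIMIT FOR MERGED BOOTSTRAP QUANTILES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conformal threshold can be calibrated by drawing $K$ bootstrap folds of size $N$ from $m$ scores and taking a quantile of the $K$ fold quantiles. The main result of Anonymous (2027) is a Gaussian limit for the conditional coverage of this threshold. We give a short proof of the limit from the central limit theorem for binomial variables. The statement needs one correction: its centering is accurate only to order $1/N$, and we show by example that the result as printed is false. With the exact centering, we prove the limit with the claimed variance and with no relation imposed among $m$, $N$ and $K$. We then recover the printed statement in every regime in which it is true, including all those with $m=o(N^2)$.

## 1 INTRODUCTION

Split conformal prediction builds a prediction set by comparing nonconformity scores with a calibrated threshold. When the threshold is computed from bootstrap samples, its coverage fluctuates for two reasons: the calibration pool is random, and so are the draws from it. Anonymous (2027) reduce the second effect by merging the thresholds of $K$ folds. Their main result (Proposition 4.3, restated as Proposition G.1) quantifies the gain through a Gaussian limit whose variance has one term of order $1/m$ and one of order $1/(NK)$.

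Their argument begins with the Beta law of the coverage of an order statistic. It obtains a Gaussian limit for that law from a Gamma representation and the multivariate delta method. It then writes the rank chosen by each fold as a rounded Beta variable, applies the sample-quantile limit theorem to these ranks, and returns to the first limit at a random rank. The sample-quantile step treats the ranks as exactly Gaussian. This is not harmless, since merging many folds resolves their law on a scale that can be finer than the error of the Gaussian approximation.

We replace this chain by counting. The coverage is at most $u$ exactly when enough folds contain enough draws of coverage at most $u$. Every count involved is binomial, and the two sources of randomness appear as independent variables. The only analytic input is the value and slope of a binomial tail. The slope is a truncated first moment, so the ordinary central limit theorem gives both. No limit theorem for Beta variables, sample quantiles or densities is needed.

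**Notation.** We write $\Phi$ and $\phi$ for the standard Gaussian CDF and density. The levels $p,\tau\in(0,1)$ are fixed, and

$$\sigma=\sqrt{p(1-p)},\qquad z=\Phi^{-1}(\tau),\qquad \kappa=\frac{\sqrt{\tau(1-\tau)}}{\phi(z)}.$$

**Preliminaries.** For $1\le j\le n$ and $w\in[0,1]$, let

$$B_{n,j}(w)=\mathbb P(\mathrm{Bin}(n,w)\ge j).$$

This polynomial increases strictly from $0$ to $1$ on $[0,1]$. For $X\sim\mathrm{Bin}(n,w)$ with $0<w<1$, put $Z_{n,w}=(X-nw)/\sqrt{nw(1-w)}$. The Berry–Esseen theorem (Feller, 1971, Ch. XVI) gives an absolute constant $c$ such that

$$\sup_t\big|\mathbb P(Z_{n,w}\ge t)-\Phi(-t)\big|\le \frac{c}{\sqrt{nw(1-w)}}. \tag{1}$$

The main proof uses only its qualitative consequence, the *binomial CLT*: $Z_{n,w}\xrightarrow{d}\mathcal N(0,1)$ whenever $n\to\infty$ and $w$ converges to a point of $(0,1)$. The rate is used once, to compare two centerings.

## 2 RELATED WORKS

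Turning an event about a quantile into an event about a binomial count is the classical route to quantile asymptotics (Serfling, 1980, Sec. 2.3). Efron (1979) used it to find the bootstrap law of the median, and Anonymous (2027) use it for the rank chosen by one fold. Aggregating bootstrap estimates by their median goes back at least to Bühlmann (2003).

For independent blocks of data, the CDF of a quantile of quantiles is a composition of binomial tails. This appears for the remedian in Rousseeuw & Bassett (1990) and for federated conformal prediction in Humbert et al. (2023; 2024). Our auxiliary variable $W$ is the Beta-Beta variable of Humbert et al. (2024), who also locate its mean using exact Beta quantiles. Labo (2024) proves Gaussian limits for iterated medians with odd block sizes of comparable order. Minsker & Strawn (2017) prove one for the median of $K$ independent, approximately Gaussian estimators, under a condition that reads $K=o(N)$ at the Berry–Esseen rate. Our bound on the centering error follows their use of that rate. These two limit theorems do not cover folds that share a random pool, or unrestricted $K$.

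The derivative formula in Lemma A.1 is the binomial score identity, a form of the Margulis–Russo formula. Evaluating its limit by the central limit theorem is standard for threshold functions (O'Donnell, 2014, Chs. 5 and 8). Our contribution is to combine these known devices into a short, complete proof and to correct the centering. We know of no earlier argument for the bootstrap statement other than that of Anonymous (2027).

## 3 BOOTSTRAPPING AND QUANTILE MERGING

**The procedure.** As in Section 4 of Anonymous (2027), the calibration scores $S_1,\dots,S_m$ are i.i.d. with a continuous CDF $F$. Each of $K$ folds consists of $N$ draws from these scores. All $NK$ indices are uniform on $\{1,\dots,m\}$, independent of one another and of the scores.

The threshold of a fold is its $k$-th smallest draw. The merged threshold $T$ is the $r$-th smallest fold threshold. Here

$$k=\lceil (N+1)p\rceil,\qquad r=\tau K+o(\sqrt K),\qquad 1\le r\le K,$$

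and $N$ is large enough that $k\le N$. The condition on $r$ covers all the usual ways of rounding the rank of a $\tau$-quantile. Given the scores and the folds, an independent test score is at most $T$ with probability

$$C=F(T).$$

This is the conditional coverage. In the notation of Anonymous (2027), $N=N_s$ and $C=F_S(t_{(J_{K,\tau})})$.

**The exact law.** Define

$$G=B_{N,k},\qquad \Psi=B_{K,r}\circ G,\qquad \widehat F(u)=\frac1m\sum_{i=1}^m\mathbf 1\{F(S_i)\le u\}.$$

The function $\Psi$ is a continuous CDF on $[0,1]$. Since the $F(S_i)$ are i.i.d. uniform, $m\widehat F(u)\sim\mathrm{Bin}(m,u)$.

**Proposition 3.1.** Let $W$ have CDF $\Psi$ and be independent of the scores. For every $u\in[0,1]$,

$$\boxed{\mathbb P(C\le u)=\mathbb P\big(W\le \widehat F(u)\big).} \tag{2}$$

See Appendix A.1 for the proof. The law of $W$ depends only on the resampling scheme, and $\widehat F(u)$ depends only on the pool. Their independence is the reason the two variances add.

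## 4 IMPACT OF POOL SIZE AND FOLDS ON COVERAGE

**Asymptotics of conditional coverage.** The correct center is

$$b_N=G^{-1}(\tau),$$

the $\tau$-quantile of the $k$-th smallest of $N$ uniform variables. Anonymous (2027, Remark G.2) identify this number as the point of concentration when $N$ is fixed. It must also be kept when $N$ grows.

**Proposition 4.1 (main result).** If $m,N,K\to\infty$ in any manner, then

$$\frac{C-b_N}{\sigma\sqrt{1/m+\kappa^2/(NK)}}\xrightarrow{d}\mathcal N(0,1). \tag{3}$$

In particular, if $\kappa^2m/(NK)\to\gamma_\tau\in[0,\infty)$, then

$$\boxed{\sqrt m\,(C-b_N)\xrightarrow{d}\mathcal N\big(0,\;p(1-p)(1+\gamma_\tau)\big).} \tag{4}$$

The proof occupies Appendices A.2 and A.3. The hypotheses and variance in eq. 4 are those of Anonymous (2027). Their single-fold limit follows from the same argument (Remark A.2).

**Impact of the centering.** Anonymous (2027) state eq. 4 with $b_N$ replaced by

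$$p_\tau^{(N)}=p+\frac{z\sigma}{\sqrt N}.$$

The next proposition determines when this replacement is valid.

**Proposition 4.2.** Suppose that $m,N,K\to\infty$ and $\kappa^2m/(NK)\to\gamma_\tau\in[0,\infty)$.

**(a)** The limit

$$\sqrt m\,\big(C-p_\tau^{(N)}\big)\xrightarrow{d}\mathcal N\big(0,\;p(1-p)(1+\gamma_\tau)\big) \tag{5}$$

holds if and only if $\sqrt m\,(b_N-p_\tau^{(N)})\to0$.

**(b)** We have $b_N-p_\tau^{(N)}=O(1/N)$. Hence eq. 5 holds whenever $m=o(N^2)$.

**(c)** Let $p=\tau=1/2$, let $N$ be even, and take $m=N^2$, $K=N+1$ and $r=N/2+1$. Then $\gamma_\tau=\pi/2$ and $p_\tau^{(N)}=1/2$, but

$$\sqrt m\,\Big(C-\frac12\Big)\xrightarrow{d}\mathcal N\Big(\frac12,\;\frac{1+\pi/2}{4}\Big).$$

See Appendix B for the proof. The example in (c) meets all the printed hypotheses and violates eq. 5, so the uncorrected statement cannot be proved, even for median aggregation. It also shows that $m=o(N^2)$ cannot be relaxed to $m=O(N^2)$ in general. When $\gamma_\tau>0$, the sufficient condition in (b) is equivalent to $K=o(N)$. More folds reduce the resampling noise, but they do not reduce an offset shared by all folds.

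## AI USE STATEMENT

This paper was written by an AI system. Its results rest on the proofs in the appendices. No experiments or machine verification were carried out.

## A THE GAUSSIAN LIMIT: PROOFS

### A.1 Proof of Proposition 3.1

*Proof.* Condition on the scores, and call a draw a *hit* if its score $S$ satisfies $F(S)\le u$. The draws are hits independently, each with probability $\widehat F(u)$.

Since $F$ is nondecreasing, a fold threshold $t$ satisfies $F(t)\le u$ exactly when its fold has at least $k$ hits. This happens with probability $G(\widehat F(u))$, independently across folds. Likewise, $C\le u$ exactly when it happens in at least $r$ folds. Therefore

$$\mathbb P(C\le u\mid S_1,\dots,S_m)=\Psi(\widehat F(u))=\mathbb P\big(W\le\widehat F(u)\mid S_1,\dots,S_m\big).$$

Take expectations. □

### A.2 Value and slope of a binomial tail

**Lemma A.1.** Fix $a\in(0,1)$ and $s\in\mathbb R$. Let $n\to\infty$, $j=an+o(\sqrt n)$ and $w=a+(s+o(1))\sqrt{a(1-a)/n}$. Then

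$$B_{n,j}(w)\to\Phi(s),\qquad \sqrt{\frac{a(1-a)}{n}}\;B_{n,j}'(w)\to\phi(s).$$

*Proof.* Put $t_n=(j-nw)/\sqrt{nw(1-w)}$, so that $t_n\to-s$. The binomial CLT gives $B_{n,j}(w)=\mathbb P(Z_{n,w}\ge t_n)\to\Phi(s)$.

Differentiating $w^i(1-w)^{n-i}$ multiplies it by $(i-nw)/(w(1-w))$. Summing with weights $\binom ni$ over $i\ge j$ gives

$$\sqrt{\frac{w(1-w)}{n}}\;B_{n,j}'(w)=\mathbb E\big[Z_{n,w}\mathbf 1\{Z_{n,w}\ge t_n\}\big].$$

The variable inside the expectation converges in distribution to $Z\mathbf 1\{Z\ge-s\}$, where $Z\sim\mathcal N(0,1)$. Its second moment is at most $1$, so the sequence is uniformly integrable. The expectation thus tends to $\int_{-s}^\infty t\phi(t)\,dt=\phi(s)$. Finally, $w\to a$. □

### A.3 Proof of Proposition 4.1

*Proof.* **One fold.** By Lemma A.1, $G(p+s\sigma/\sqrt N)\to\Phi(s)$ for each fixed $s$. Take $s=z\pm\varepsilon$ with $\varepsilon>0$ arbitrary. Since $G$ is increasing and $G(b_N)=\Phi(z)$, we get

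$$b_N=p+(z+o(1))\frac{\sigma}{\sqrt N}. \tag{6}$$

The lemma also gives

$$G'(\xi)=(\phi(z)+o(1))\frac{\sqrt N}{\sigma}\quad\text{whenever}\quad \xi=p+(z+o(1))\frac{\sigma}{\sqrt N}. \tag{7}$$

**Merging the folds.** Fix $y\in\mathbb R$ and let $w=b_N+y\sigma\kappa/\sqrt{NK}$. By eq. 6 and $K\to\infty$, eq. 7 applies to any choice of points between $b_N$ and $w$. The mean value theorem gives

$$G(w)=\tau+(y+o(1))\sqrt{\frac{\tau(1-\tau)}{K}}.$$

Lemma A.1 with $(n,j,a)=(K,r,\tau)$ now yields $\mathbb P(W\le w)=B_{K,r}(G(w))\to\Phi(y)$. That is,

$$V_1:=\frac{\sqrt{NK}}{\sigma\kappa}\,(W-b_N)\xrightarrow{d}\mathcal N(0,1).$$

**Adding the pool.** Fix $x\in\mathbb R$, and let $v=\sqrt{1/m+\kappa^2/(NK)}$ and $u=b_N+x\sigma v$. Then $u\to p$, so the binomial CLT gives

$$V_2:=\frac{\sqrt m}{\sigma}\,\big(u-\widehat F(u)\big)\xrightarrow{d}\mathcal N(0,1).$$

By eq. 2,

$$\mathbb P(C\le u)=\mathbb P\big((W-b_N)+(u-\widehat F(u))\le x\sigma v\big)=\mathbb P(\lambda_1V_1+\lambda_2V_2\le x),$$

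where $\lambda_1=\kappa/(v\sqrt{NK})$ and $\lambda_2=1/(v\sqrt m)$ satisfy $\lambda_1^2+\lambda_2^2=1$.

Every subsequence has a further subsequence along which $(\lambda_1,\lambda_2)$ converges. Along it, $\lambda_1V_1+\lambda_2V_2\xrightarrow{d}\mathcal N(0,1)$, because $V_1$ and $V_2$ are independent. Hence $\mathbb P(C\le u)\to\Phi(x)$, which is eq. 3. Under the additional hypothesis of eq. 4, $mv^2\to1+\gamma_\tau$, and eq. 4 follows. □

**Remark A.2 (a single fold).** If $K=r=1$, then $\Psi=G$, and Lemma A.1 directly gives $\sqrt N(W-p)/\sigma\xrightarrow{d}\mathcal N(0,1)$. Repeat the last step with $p$ in place of $b_N$ and $1/N$ in place of $\kappa^2/(NK)$. For $m,N\to\infty$, this gives

$$\frac{C-p}{\sigma\sqrt{1/m+1/N}}\xrightarrow{d}\mathcal N(0,1).$$

## B THE CENTERING: PROOF OF PROPOSITION 4.2

*Proof.* **(a)** The left sides of eq. 5 and eq. 4 differ by the deterministic number $d=\sqrt m\,(b_N-p_\tau^{(N)})$. If $d\to0$, then eq. 5 follows from eq. 4. Otherwise, $d$ tends to a nonzero limit in $[-\infty,\infty]$ along some subsequence. Along it, eq. 4 shows that $\mathbb P(C\le p_\tau^{(N)})$ has a limit different from $1/2$, so eq. 5 fails.

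**(b)** By eq. 6, eq. 7 applies to points between $b_N$ and $p_\tau^{(N)}$. The mean value theorem gives

$$b_N-p_\tau^{(N)}=\frac{\sigma+o(1)}{\phi(z)\sqrt N}\,\Big(\tau-G\big(p_\tau^{(N)}\big)\Big). \tag{8}$$

For $w=p_\tau^{(N)}$, we have $k-Nw=-z\sigma\sqrt N+O(1)$ and $w(1-w)=\sigma^2+O(N^{-1/2})$. Thus

$$\frac{k-Nw}{\sqrt{Nw(1-w)}}=-z+O(N^{-1/2}).$$

By eq. 1 and the Lipschitz continuity of $\Phi$, it follows that $G(p_\tau^{(N)})=\tau+O(N^{-1/2})$. Substitution into eq. 8 gives $b_N-p_\tau^{(N)}=O(1/N)$. The second claim follows from (a).

**(c)** Here $z=0$, $\sigma=1/2$, $\kappa^2=\pi/2$ and $k=N/2+1$. By binomial symmetry and Stirling's formula,

$$\frac12-G\Big(\frac12\Big)=\frac12\binom{N}{N/2}2^{-N}\sim\frac{1}{\sqrt{2\pi N}}=\frac{\phi(0)}{\sqrt N}.$$

Equation 8 gives $b_N-\tfrac12\sim 1/(2N)$. Since $\sqrt m=N$, we have $d\to1/2$, and the stated limit follows from eq. 4. □
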